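# Set estimation under negative association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the support $S\subset\mathbb R^d$, $d\ge2$, of a density can be estimated from a stationary sequence that is only known to be negatively associated. We assume that $S$ is bounded, that balls roll freely inside and outside it, and that the density is at least a small multiple of the $\alpha$-th power of the distance to $\partial S$. The minimax rates are then $(\ln n/n)^{1/(d+2+2\alpha)}$ in Hausdorff distance and $n^{-2/(d+6+4\alpha)}$ in measure. The $R$-convex hull attains both when $R$ is below the outer rolling radius. These rates are polynomially slower than for independent data, and their exponents differ when $d\ge3$. For uniform marginals we also find the worst-case error of the hull at a boundary point. Apart from borderline points, it has one of three orders, according to the position of the point in the coordinatewise order.

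*Keywords:* Stationary process, negative association, support estimation, $R$-convex hull, minimax rates.

## 1. Introduction

The region occupied by a population is commonly modelled as the support $S$ of a density $f$ on $\mathbb R^d$, to be recovered from observed positions $\mathbb X_n=\{X_1,\dots,X_n\}$. When $\partial S$ is smooth, a standard estimator is the $R$-convex hull
$$\widehat S_n=C_R(\mathbb X_n)=\Big(\bigcup_{\mathring B(x,R)\cap\mathbb X_n=\emptyset}\mathring B(x,R)\Big)^c .$$
For independent data and $f$ bounded below on $S$, its Hausdorff error is $O((\ln n/n)^{2/(d+1)})$ [17, 18], and its expected error in measure is $O(n^{-2/(d+1)})$ [2]. Densities that vanish at the boundary are treated in [1, 7].

Dependent observations have been considered for reflected Brownian motion in [4], and for the point cloud of a stationary sequence in [11, 13]. The closest work is that of Aaron, Doukhan and Reboul [1], who bound the error of $\widehat S_n$ under strong mixing and $\theta$-weak dependence. They also state, in their Remark 2 and Proposition 3, that negatively associated sequences retain the independent rates, on the grounds that
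$$\mathbb P(\mathbb X_n\cap E=\emptyset)\le(1-\mathbb P(X_0\in E))^n. \tag{1}$$
This agrees with the view of negative association as repulsion. However, negative association yields (1) for monotone sets $E$, and the caps that govern the hull are generally not monotone. This raises the question: *how much of a set can a negatively associated sample miss?*

We answer it up to constants, without any assumption on the decay of covariances. For $d\ge2$, regular supports and densities bounded below, the rates compare as follows.

| | independent | negatively associated (minimax) |
|---|---|---|
| Hausdorff distance | $(\ln n/n)^{2/(d+1)}$ | $(\ln n/n)^{1/(d+2)}$ |
| distance in measure | $n^{-2/(d+1)}$ | $n^{-2/(d+6)}$ |

We also construct, on every regular support, a single stationary negatively associated sequence with uniform marginal for which the independent rate fails almost surely. The negatively associated case of [1, Proposition 3] is therefore false for $d\ge2$. The mixing and weak dependence theorems of [1] do not use it.

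Our upper bounds use three known devices: differences of increasing functions [15], random signs to bound a sum of variances [16], and an orthant argument from the theory of random polytopes [3]. The main work lies in the lower bounds. They require stationary negatively associated sequences that avoid many prescribed regions for a long time.

Section 2 sets up the framework and states the two key probabilistic results. Section 3 gives the minimax rates, and Section 4 the behaviour along the boundary. Proofs are in Section 5 and Appendix A, and Section 6 lists open questions.

## 2. General framework

### 2.1. Notation

- Throughout, $d\ge2$. We write $|E|$ for Lebesgue measure, $d_H$ for the Hausdorff distance, and $B(x,r)$, $\mathring B(x,r)$ for closed and open Euclidean balls.
- The *depth* of $y\in S$ is $d(y,\partial S)$. The outer unit normal at $x\in\partial S$ is $\eta_x$.
- $\mathbb R^d$ and products of ordered sets carry the coordinatewise order. "Increasing" means nondecreasing, and a set is increasing if its indicator is.
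- For probability measures, $\mu\preceq\mu'$ means that there is a coupling $(\xi,\xi')$ with $\xi\le\xi'$.
- The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend neither on $n$ nor on the scale $\varepsilon$.

### 2.2. Dependence condition

A sequence $(X_t)_{t\in\mathbb Z}$ with values in $\mathbb R^d$, or in a finite partially ordered set, is *negatively associated* (NA) if
$$\operatorname{cov}(\varphi(X_A),\psi(X_B))\le0$$
for all disjoint finite $A,B\subset\mathbb Z$ and all bounded measurable increasing $\varphi,\psi$. Here $X_A=(X_t)_{t\in A}$. This is the definition of [10] in its usual vector form [12].

**Remark 1.** One might instead require all the scalar coordinates of all the $X_t$ to be jointly NA. This excludes smooth compact supports. Indeed, the first two coordinates of $X_0$ would satisfy $\mathbb P(X^1>s,X^2\le t)\ge\mathbb P(X^1>s)\mathbb P(X^2\le t)$. Some point of $S$ would then both maximize $x^1$ and minimize $x^2$, and no ball contained in $S$ can contain such a point.

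We use the following facts.

**(N1)** Increasing functions of the individual terms of an NA family are NA, and a union of independent NA families is NA [10].

**(N2)** Suppose that $L$ is NA, that $Y$ is NA conditionally on $L$, and that $\mathbb E[\varphi(Y_A)\mid L]$ is an increasing function of $L_A$ whenever $\varphi$ is increasing. Then $Y$ is NA, by the conditional covariance formula. In particular, this applies if the $Y_t$ are drawn independently from laws $\mu_{L_t}$, where $l\mapsto\mu_l$ is increasing for $\preceq$.

**(N3)** Jointly Gaussian vectors $G_t$ are NA if, for $s\ne t$, each coordinate of $G_s$ has nonpositive covariance with each coordinate of $G_t$. This follows from the Gaussian interpolation formula [8]
$$\frac{d}{d\lambda}\mathbb E[F(Z)G(Z')]=\sum_{a,b}\operatorname{cov}(Z_a,Z_b)\,\mathbb E[\partial_aF(Z)\,\partial_bG(Z')], \tag{2}$$
where $Z$ is centred Gaussian, $Z'=\lambda Z+\sqrt{1-\lambda^2}\,\widetilde Z$ with $\widetilde Z$ an independent copy, and $F,G$ are smooth with bounded derivatives. The scalar case is in [10], and the analogue for positive dependence is in [9].

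### 2.3. Two key results under negative association

The first result replaces (1). In a grid of mesh $\theta$, the *level* of the cube $\theta(k+[0,1)^d)$, $k\in\mathbb Z^d$, is $k_1+\dots+k_d$.

**Proposition 1.** *Let $(X_t)$ be NA with common marginal $P$, and let $E,E_1,\dots,E_N$ be Borel sets of $P$-measure at least $p$.*

1. *If $E$ is increasing, then $\mathbb P(\mathbb X_n\cap E=\emptyset)\le(1-p)^n$.*
2. *If $E$ is a difference of two increasing Borel sets, then $\mathbb P(\mathbb X_n\cap E=\emptyset)\le2e^{-np^2/2}$.*
3. *Suppose that each $E_i$ is a union of grid cubes from at most $r$ levels, that at most $r'$ levels occur in all, and that no point lies in more than $\kappa$ of the $E_i$. Then*
$$\mathbb P(\mathbb X_n\cap E_i=\emptyset)\le2e^{-np^2/(2r^2)},\qquad\sum_i\mathbb P(\mathbb X_n\cap E_i=\emptyset)\le\frac{4\kappa^2rr'}{np^2}.$$

The second result supplies the extremal sequences. Let $\Pi$ be the ordered set formed by $K$ chains
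$$\bot<(k,1)<(k,2)<\dots<(k,2m)<\top,\qquad1\le k\le K,$$
which share their end points and are otherwise incomparable. Partition the even states $(k,2j)$ into groups, called *gates*, each contained in one chain.

**Proposition 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le K\le n$ and $u\ge1$ satisfy $mu\sqrt{K/n}\le1$. On one probability space there exist stationary NA sequences $Y^I$ in $\Pi$, indexed by the sets $I$ of gates, and independent events $\Gamma_i$, indexed by the gates, such that:*

1. *There is a number $\pi$ with $c_0u/\sqrt{nK}\le\pi\le u/\sqrt{nK}$ for which $Y_0^I$ takes the values $(k,2j-1)$ and $(k,2j)$ with probabilities $(\pi,\pi)$ if the gate of $(k,2j)$ is not in $I$, and $(2\pi,0)$ if it is.*
2. *The $\Gamma_i$ have a common probability $q\ge e^{-C_0u^2}$.*
3. *For $i\notin I$, the event $\Gamma_i$ is independent of $Y^{I\cup\{i\}}$, and on $\Gamma_i$ we have $Y^I_t=Y^{I\cup\{i\}}_t$ for $1\le t\le n$.*

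We think of the gates in $I$ as closed forever. On $\Gamma_i$, gate $i$ is closed during the whole observation period.

## 3. Support estimation

### 3.1. Distributional background

Fix $R_i,R_o,f_0,D>0$, $\alpha\ge0$ and $0<R<R_o$. A compact set $S$ is *regular* if every $x\in\partial S$ lies on the boundary of a ball of radius $R_i$ contained in $S$, and on the boundary of an open ball of radius $R_o$ disjoint from $S$. Then $C_R(S)=S$ (see [1, Property 2]), so $\widehat S_n\subset S$.

Let $\mathcal N$ be the class of strictly stationary NA sequences whose marginal density $f$ has a regular support $S\subset B(0,D)$ and satisfies
$$f(y)\ge f_0\,d(y,\partial S)^\alpha,\qquad y\in S.$$
Apart from the bound $D$, these are the densities of [1]. Set
$$\varepsilon_n=\Big(\frac{\ln n}n\Big)^{\frac1{d+2+2\alpha}},\qquad\varepsilon_n'=n^{-\frac2{d+6+4\alpha}}.$$

### 3.2. Main theoretical results

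**Theorem 1.** *There is a constant $C$ such that, for $n$ large enough and uniformly over $\mathcal N$,*
$$\mathbb P\big(d_H(\widehat S_n,S)\vee d_H(\partial\widehat S_n,\partial S)>C\varepsilon_n\big)\le n^{-2},\qquad\mathbb E|\widehat S_n\triangle S|\le C\varepsilon'_n .$$

**Theorem 2.** *Assume that $D$ is large enough and $f_0$ small enough, in terms of $d,\alpha,R_i,R_o$. There is $c>0$ such that*
$$\lim_{n\to\infty}\inf_{\widetilde S_n}\sup_{\mathcal N}\mathbb P\big(d_H(\widetilde S_n,S)\ge c\varepsilon_n\big)=1,\qquad\liminf_{n\to\infty}\frac1{\varepsilon_n'}\inf_{\widetilde S_n}\sup_{\mathcal N}\mathbb E|\widetilde S_n\triangle S|\ge c,$$
*where the infima run over all estimators based on $(X_1,\dots,X_n)$.*

### 3.3. Main arguments for Theorems 1 and 2

An error $\varepsilon$ corresponds to an empty cap of height $\varepsilon$, width $\sqrt\varepsilon$ and mass $\varepsilon^{(d+1)/2+\alpha}$. If the boundary is tangent to a positive direction, an increasing path can enter and leave the cap about $\varepsilon^{-1/2}$ times. Negative association controls each of the corresponding slices with precision $n^{-1/2}$, and Proposition 2 shows that the slices can all be emptied together. Comparing the mass $\varepsilon^{(d+2)/2+\alpha}$ of one slice with $\sqrt{\ln n/n}$ gives $\varepsilon_n$.

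For the distance in measure, a positive fraction of all caps must be empty. One level meets about $K=\varepsilon^{-(d-2)/2}$ caps, and its slices share a total variance of order $1/n$. Comparing the mass of a slice with $(nK)^{-1/2}$ gives $\varepsilon'_n$.

## 4. Estimation along the boundary

### 4.1. Distributional background

We now fix a regular set $S$, and let $\mathcal N(S)$ be the class of strictly stationary NA sequences with uniform marginal on $S$. A point $x\in\partial S$ is called:

- *lateral* if $\eta_x$ has both a positive and a negative coordinate;
- *covered* if all coordinates of $\eta_x$ are positive and some point of $S$ exceeds $x$ strictly in every coordinate;
- *extremal* if all coordinates of $\eta_x$ are positive and no other point $y\in S$ satisfies $y\ge x$.

The last two terms also apply when the same conditions hold with the order reversed. Every regular set has lateral points, for instance the maximizers of $x^1-x^2$. A planar annulus has arcs of all three kinds.

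### 4.2. Main theoretical results

**Theorem 3.** *With constants depending on $S$, $x$ and $R$,*
$$\sup_{\mathcal N(S)}\mathbb E\,d(x,\widehat S_n)\asymp\begin{cases}n^{-1/(d+2)}&\text{if $x$ is lateral,}\\ n^{-1/(d+1)}&\text{if $x$ is covered,}\\ n^{-2/(d+1)}&\text{if $x$ is extremal.}\end{cases}$$

Thus the independent rate survives at extremal points. Covered and extremal points may have identical neighbourhoods, so the rate is not determined by local geometry.

The unfavourable sequences in Theorems 2 and 3 depend on $n$. At a logarithmic cost, one sequence serves for all $n$.

**Theorem 4.** *For every regular $S$ there are a sequence in $\mathcal N(S)$ and $c>0$ such that, almost surely for $n$ large enough,*
$$d_H(\widehat S_n,S)\ge c\,(n\ln^4n)^{-1/(d+2)}.$$

## 5. Detailed proofs

### 5.1. Proof of Proposition 1

Let $P_n$ be the empirical measure. Item 1 follows by induction, since the indicators $\mathbf 1_{\{X_t\notin E\}}$ are decreasing.

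For item 2, write $E=A\setminus B$ with $B\subset A$ both increasing. If $P_n(E)=0$, then $(P_n-P)(A)\le-p/2$ or $(P_n-P)(B)\ge p/2$. Hoeffding's inequality holds for NA variables [5], and bounds each probability by $e^{-np^2/2}$.

For item 3, let $E_{ij}$ be the part of $E_i$ at level $j$. If $x\le y$, then either $x$ and $y$ lie in the same cube or $y$ has a strictly higher level. Hence $\{\text{level}>j\}$ and $E_{ij}\cup\{\text{level}>j\}$ are increasing. Applying item 2 to the heaviest $E_{ij}$ gives the first bound.

Next fix $j$ and signs $s_i=\pm1$, and put $\chi=\sum_is_i\mathbf 1_{E_{ij}}$ and $\chi_0=\kappa\operatorname{sign}(\text{level}-j)$. Both $\chi_0$ and $\chi_0+\chi$ are increasing and bounded by $\kappa$ in absolute value. Their empirical means therefore have variance at most $\kappa^2/n$, so $\operatorname{var}P_n(\chi)\le4\kappa^2/n$. Averaging over the signs gives
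$$\sum_i\operatorname{var}P_n(E_{ij})\le4\kappa^2/n.$$
If $P_n(E_i)=0$, then $\sum_j((P_n-P)(E_{ij}))^2\ge p^2/r$. Markov's inequality and summation over $i$ and $j$ give the second bound. ∎

### 5.2. Proof of Proposition 2

We first assign times to chains without overloading any chain. Order $\{\bot,1,\dots,K,\top\}$ by $\bot<k<\top$, the labels $1,\dots,K$ being incomparable. The next lemma is proved in Appendix A.

**Lemma 1.** *For integers $1\le K\le\ell$ there is a stationary NA sequence $(L_t)$ in this ordered set such that each $k\in\{1,\dots,K\}$ occurs at most $201\ell/K$ times among any $\ell+1$ consecutive terms. Moreover $\mathbb P(L_0=k)=p/K$, where $p\le1$ is bounded below by a positive absolute constant.*

*Construction.* Take $\ell=2n$, $\beta=\frac1{30}\sqrt{K/n}$ and $\delta=\beta/5$. Given $L$, let $(U_t)$ be centred Gaussian with unit variances and, for $s\ne t$,
$$\operatorname{cov}(U_s,U_t\mid L)=-\beta^2\,\mathbf 1\{L_s=L_t\in\{1,\dots,K\},\ |s-t|\le\ell\}.$$
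This is a covariance matrix by diagonal dominance, since $2(201\ell/K)\beta^2=804/900$.

For each gate $i$, set $\zeta^i_t=\ell^{-1/2}\sum_{t-\ell<s\le t}\xi^i_s$, where the $\xi^i_s$ are independent standard normal variables, independent of $(L,U)$. Let $g(z)=\min(\max(u-z,0),2u)$. This function is $1$-Lipschitz, and $\mathbb Eg(\zeta^i_t)=u$ by symmetry. Put $x_j=1/4+2ju\delta$, so that $x_m<3/4$.

If $L_t\in\{\bot,\top\}$, set $Y_t^I=L_t$. If $L_t=k$, consider the $2m+1$ thresholds
$$x_0,\dots,x_m\qquad\text{and}\qquad x_j-\delta\,g(\zeta_t^{i(k,j)})\,\mathbf 1_{\{i(k,j)\notin I\}},\quad1\le j\le m,$$
where $i(k,j)$ is the gate of $(k,2j)$. Let $N_t$ count the thresholds that are at most $\Phi(U_t)$, where $\Phi$ is the standard normal distribution function. Set $Y^I_t=\bot$ if $N_t=0$, $Y^I_t=\top$ if $N_t=2m+1$, and $Y^I_t=(k,N_t)$ otherwise.

This sequence is stationary. Since $\Phi(U_0)$ is uniform and independent of $(L,\zeta)$, item 1 holds with $\pi=pu\delta/K$.

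*Negative association.* Condition on $L$. Let $G_t$ be the vector formed by $U_t$ and the variables $U_t\pm\beta\zeta^i_t$, where $i$ runs over the gates of the chain $L_t$, if any. For $s\ne t$, the $\zeta$ terms contribute at most $\beta^2$ to a covariance between coordinates of $G_s$ and $G_t$. They contribute only when $s$ and $t$ are assigned to the same chain and $|s-t|<\ell$, in which case $U$ contributes $-\beta^2$. By (N3), $(G_t)$ is conditionally NA.

The function $\Phi^{-1}$ is $5$-Lipschitz on $[1/4,3/4]$. Passing a threshold is therefore an event $\{U_t\ge\tau(\zeta^i_t)\}$ with $\tau$ a $\beta$-Lipschitz function. Such an event is increasing in $(U_t+\beta\zeta^i_t,\,U_t-\beta\zeta^i_t)$, because if both coordinates increase, then the increments satisfy $\Delta U\ge\beta|\Delta\zeta|$. Thus $Y_t^I$ is an increasing function of $G_t$, and $Y^I$ is conditionally NA.

The conditional law of $Y^I_A$ depends only on $L_A$. Let $l\le l'$ be two possible values of $L_A$. At the times where they agree, the joint conditional law of $Y^I$ is the same under both. At every other time, $l_t=\bot$ or $l'_t=\top$. Hence, for increasing $\varphi$, $\mathbb E[\varphi(Y^I_A)\mid L]$ is increasing on the finite set of possible values of $L_A$. It extends to an increasing function of all label configurations, and (N2) shows that $Y^I$ is NA.

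*Closing a gate.* Let $\Gamma_i=\{\zeta_t^i\ge u\text{ for }1\le t\le n\}$. These events are independent, and item 3 holds by construction. For $1\le t\le n$, the variable $\zeta^i_t$ is the sum of $\ell^{-1/2}\sum_{-n<s\le0}\xi^i_s$, which has law $N(0,1/2)$, and of two normalized partial sums of at most $n$ other terms. By Kolmogorov's maximal inequality, with probability at least $1/2$ these two partial sums together stay below $3$ in absolute value. Therefore
$$q\ge\tfrac12\big(1-\Phi(\sqrt2(u+3))\big)\ge e^{-C_0u^2}.\qquad∎$$

### 5.3. Preliminary results for the $R$-convex hull

If $y\notin\widehat S_n$, then $y$ lies in an open ball of radius $R$ containing no observation. Let $w$ be a unit vector pointing from $y$ towards its centre. That ball contains
$$B_w=\mathring B(y+\tfrac R2w,\tfrac R2)=\{z:\|z-y\|^2<R\langle z-y,w\rangle\}. \tag{3}$$

A ball $B(z,r)\subset S$ contains, within $B(z,r/2)$, a grid cube of mesh $r/(2\sqrt d)$. Proposition 1 thus gives, uniformly over $\mathcal N$,
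$$\mathbb P\big(\exists z:\ B(z,r)\subset S,\ \mathring B(z,r)\cap\mathbb X_n=\emptyset\big)\le Cr^{-d}\exp(-cnr^{2d+2\alpha}). \tag{4}$$

For $x\in\partial S$, use orthonormal coordinates $(v,h)\in\mathbb R^{d-1}\times\mathbb R$ centred at $x$, with $h$ along $\eta_x$. Comparison with the two rolling balls shows that, near $x$, the signed depth of $(v,h)$ differs from $-h$ by at most $\|v\|^2/\min(R_i,R_o)$.

Let $a=c_1\sqrt\varepsilon$ and $\varepsilon\le\varepsilon_0$, where first $c_1$ and then $\varepsilon_0$ are chosen small. The *core* at $x$ is $[-a,a]^{d-1}\times[-3\varepsilon,-3\varepsilon/4]$. Its $2^d$ *guards* are the boxes
$$\prod_{k=1}^{d-1}\big(\pm[2a,3a]\big)\times J,\qquad J=[-\varepsilon/2,-\varepsilon/4]\ \text{(upper)}\quad\text{or}\quad J=[-5\varepsilon,-4\varepsilon]\ \text{(lower)}.$$
They lie in $S$ at depth at least $\varepsilon/8$. The core contains every point of $S\cap B(x,a)$ with depth in $[\varepsilon,2\varepsilon]$.

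**Lemma 2.** *If a point $y$ of the core is not in $\widehat S_n$, then some guard contains no observation.*

*Proof.* Take $w$ as in (3), and the guard whose sign pattern is that of $w$ in the coordinates $(v,h)$. For $z$ in this guard, each coordinate of $z-y$ has the prescribed sign and modulus at least $\varepsilon/4$. Hence $\langle z-y,w\rangle\ge\varepsilon/4$. Also $\|z-y\|^2\le16da^2+25\varepsilon^2\le R\varepsilon/8$. So the guard is contained in $B_w$. ∎

For the lower bounds, let $\operatorname{Cap}(x,\varepsilon)=S\cap\mathring B(x+(R-\varepsilon)\eta_x,R)$. Clearly
$$\mathbb X_n\cap\operatorname{Cap}(x,\varepsilon)=\emptyset\ \Longrightarrow\ d(x,\widehat S_n)\ge\varepsilon. \tag{5}$$
A point $y=(v,h)$ of the cap satisfies $h\le\|y-x\|^2/(2R_o)$, $\|y-x\|^2<2(R-\varepsilon)h+2R\varepsilon$, and $y+\varepsilon\eta_x\notin S$. Since $R<R_o$, it follows that
$$\|y-x\|\le C\sqrt\varepsilon,\qquad-\varepsilon<h\le C\varepsilon,\qquad d(y,\partial S)<\varepsilon. \tag{6}$$

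### 5.4. Proof of Theorem 1

Fix $\varepsilon\le\varepsilon_0$ and a maximal $a/2$-separated subset of $\partial S$. It has at most $C\varepsilon^{-d/2}$ points. Their cores cover the layer $S_\varepsilon$ of points with depth in $[\varepsilon,2\varepsilon]$, and their guards have bounded overlap.

Replace each guard by the union of the grid cubes of mesh $\varepsilon/(16\sqrt d)$ that it contains. This keeps at least a fraction $2^{-d}$ of its volume. Proposition 1(3) applies with
$$p\asymp\varepsilon^{(d+1)/2+\alpha},\qquad r\lesssim\varepsilon^{-1/2},\qquad r'\lesssim\varepsilon^{-1},\qquad\kappa\lesssim1.$$
A core has volume of order $\varepsilon^{(d+1)/2}$, so Lemma 2 yields
$$\mathbb P(S_\varepsilon\not\subset\widehat S_n)\lesssim\varepsilon^{-d/2}e^{-cn\varepsilon^{d+2+2\alpha}},\qquad\mathbb E|S_\varepsilon\setminus\widehat S_n|\lesssim n^{-1}\varepsilon^{-(d+4+4\alpha)/2}. \tag{7}$$
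By (3) and (4) with $r=\varepsilon_0/2$, all points of depth at least $\varepsilon_0$ belong to $\widehat S_n$, except with probability $Ce^{-cn}$.

Sum the first bound in (7) over $\varepsilon=2^{-j}\varepsilon_0\ge A\varepsilon_n$, with $A$ large. With probability at least $1-n^{-2}$, the hull contains all points of depth at least $2A\varepsilon_n$. On this event $\partial\widehat S_n$ lies at depth at most $2A\varepsilon_n$, and it meets the segment $[x,x-2A\varepsilon_n\eta_x]$ for every $x\in\partial S$. This gives both Hausdorff bounds.

The boundary of a regular set in $B(0,D)$ is covered by a bounded number of uniformly Lipschitz graphs. The points of depth at most $2\varepsilon'_n$ therefore have total volume $O(\varepsilon_n')$. Summing the second bound in (7) over $\varepsilon=2^{-j}\varepsilon_0\ge\varepsilon'_n$ gives
$$\mathbb E|S\setminus\widehat S_n|\lesssim\varepsilon'_n+n^{-1}(\varepsilon_n')^{-(d+4+4\alpha)/2}=2\varepsilon_n'.\qquad∎$$

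### 5.5. Proof of Theorem 2

*The supports.* Let $e=d^{-1/2}(1,\dots,1)$, and let $\nu\perp e$ be a unit vector. Use orthonormal coordinates $(v,h)$, with $h$ along $\nu$ and the first axis of $v$ along $e$. Put $\rho=3\max(R_i,R_o,1)$, and let $S_0$ be the closed $\rho$-neighbourhood of $[-5d,5d]^{d-1}\times\{-\rho\}$. It has a flat face in $\{h=0\}$.

Set $\tau=\sqrt d\,\varepsilon$, so that $\tau e\pm\varepsilon\nu\ge0$. For a large constant $\Lambda$, set $b=2\tau\lceil\Lambda\varepsilon^{-1/2}\rceil$ and $N=\lfloor1/b\rfloor$. Divide $[0,Nb)^{d-1}$ into cubes of side $b$. They form $N^{d-2}$ rows parallel to $e$, each made of $N$ cubes. We use $K$ of these rows.

Fix a smooth function $\phi_0\ge0$ with maximum $1$ and compact support in $(0,1)^{d-1}$. Over the cube $v_i+[0,b)^{d-1}$ place the bump
$$B_i=\{(v,h):0<h\le\varepsilon\phi_0((v-v_i)/b)\},$$
and let $S^I=S_0\cup\bigcup_{i\notin I}B_i$.

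The set $S^I$ is the image of $S_0$ under a diffeomorphism, obtained by multiplying the vertical displacement by a fixed cutoff in $h$. Its differential is $\mathrm{Id}+O(\sqrt\varepsilon)$, and its second derivatives are $O(\Lambda^{-2}+\sqrt\varepsilon)$. By [6, Theorem 4.19], a diffeomorphism $\Psi$ of $\mathbb R^d$ maps a set of reach at least $\rho$ to one of reach at least $(\operatorname{Lip}\Psi/\rho+\operatorname{Lip}D\Psi)^{-1}(\operatorname{Lip}\Psi^{-1})^{-2}$. For $\Lambda$ large and $\varepsilon$ small, $\partial S^I$ thus has reach at least $\rho/2$, and $S^I$ is regular.

*The sequences.* Cut row $k$ into $m=Nb/(2\tau)$ consecutive slabs of length $2\tau$ along $e$. Let $T_{kj}$ be the product of the $j$-th slab with $(0,\varepsilon]$. These boxes have a common volume $V\asymp\varepsilon^{(d+2)/2}$. The gate of $(k,2j)$ is the cube containing the slab.

For $\xi$ uniform on $T_{kj}$, define:

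- $\mu_{(k,2j-1)}$ as the law of $\xi-\tau e-\varepsilon\nu$;
- $\mu_{(k,2j)}$ as the law of $\xi-\varepsilon\nu\,\mathbf 1\{\xi\notin\bigcup_iB_i\}$.

Consecutive laws in a chain can be coupled so that the increment is $\tau e$ or $\tau e\pm\varepsilon\nu$. Let $\mu_\bot$ and $\mu_\top$ be uniform on the unit balls centred at $-4de-\nu$ and $4de-\nu$. These balls are contained in $S_0$, and lie respectively below and above the supports of all the other laws. Hence $y\mapsto\mu_y$ is increasing on $\Pi$.

Given $Y^I$ from Proposition 2, draw the $X_t$ independently from $\frac12\mu_{Y^I_t}+\frac12\mathrm{Unif}(S_0)$. This sequence is stationary, and it is NA by (N2). Its marginal density is at least $1/(2|S_0|)$ on $S_0$, equals $\pi/(2V)$ on $B_i$ for $i\notin I$, and vanishes outside $S^I$. Points of the bumps have depth at most $\varepsilon$. For $f_0$ small and $D$ large, the sequence therefore belongs to $\mathcal N$ provided that
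$$\varepsilon^\alpha\le\pi/V\lesssim\varepsilon^\alpha. \tag{8}$$
Under (8), $mu\sqrt{K/n}\asymp mK\pi\lesssim\varepsilon$, so Proposition 2 does apply. By its item 3, the laws $\mathbb P^I$ of $(X_1,\dots,X_n)$ satisfy
$$\mathbb P^I\ge q\,\mathbb P^{I\cup\{i\}}. \tag{9}$$

*Hausdorff distance.* Take $K=1$, $u^2=c_2\ln n$ and $\varepsilon=c_3(u^2/n)^{1/(d+2+2\alpha)}$. Then (8) holds for $c_3$ small. Since $N\asymp\varepsilon^{-1/2}$ and $q\ge n^{-C_0c_2}$, we have $Nq\to\infty$ for $c_2$ small.

The sets $S^{\{i\}}$ are at mutual Hausdorff distance at least $\varepsilon$. For any estimator, the events $A_i=\{d_H(\widetilde S_n,S^{\{i\}})<\varepsilon/2\}$ are thus disjoint, and (9) gives
$$1\ge\sum_i\mathbb P^\emptyset(A_i)\ge q\sum_i\mathbb P^{\{i\}}(A_i).$$
Hence $\min_i\mathbb P^{\{i\}}(A_i)\le1/(Nq)\to0$.

*Distance in measure.* Take $K=N^{d-2}$, $u=1$ and $\varepsilon=c_4\varepsilon_n'$. Then $K\le n$ and $\pi/V\asymp n^{-1/2}\varepsilon^{-(d+6)/4}$, so (8) holds for $c_4$ small. For $i\notin I$, (9) gives
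$$\mathbb E^I|B_i\setminus\widetilde S_n|+\mathbb E^{I\cup\{i\}}|B_i\cap\widetilde S_n|\ge q|B_i|.$$
As in Assouad's lemma, sum over $i$ and average over $I$. The maximal risk is at least $\frac q2\sum_i|B_i|\asymp\varepsilon$. ∎

### 5.6. Proof of Theorem 3

**Upper bounds.** If $d(x,\widehat S_n)>\varepsilon$, then the point $y=x-\varepsilon\eta_x$ of the core at $x$ is not in $\widehat S_n$. We bound the probability of this event for small $\varepsilon$. Integrating in $\varepsilon$ then gives the stated rates, since $d(x,\widehat S_n)$ is bounded.

At any point $x$, Lemma 2 and Proposition 1(3), applied as in Section 5.4, give the bound $Ce^{-cn\varepsilon^{d+2}}$.

In the two remaining cases we may assume that the coordinates of $\eta_x$ are positive, since $(-X_t)$ is also NA. Then $\langle s,\eta_x\rangle\ge c\|s\|$ for all $s\in\mathbb R^d_+$. Given a guard, let $E$ be the concentric box with halved tangential sides, and let $h_E$ be its top height. The set $(E+\mathbb R^d_+)\setminus\{h>h_E\}$ is a difference of increasing sets. It contains $E$, has the same range of heights, and lies within $C\varepsilon$ of $E$, so it is contained in the guard. Proposition 1(2) gives the bound $Ce^{-cn\varepsilon^{d+1}}$.

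Now let $x$ be extremal, and take $w$ as in (3). If $\langle w,\eta_x\rangle\le0$, then $B_w$ and the inner rolling ball at $x$ share a ball of fixed radius, in the direction $w-\eta_x$. By (4), this case has probability at most $Ce^{-cn}$.

Otherwise the guard $E$ selected in Lemma 2 is an upper guard. We claim that $(E+\mathbb R^d_+)\cap S\subset B_w$. Let $z=z'+s\in S$, with $z'\in E$ and $s\ge0$. By compactness and extremality of $x$, we have $\|s\|\to0$ uniformly as $\varepsilon\to0$. The outer rolling ball gives
$$c\|s\|-\varepsilon\le\langle z-x,\eta_x\rangle\le\frac{\|z-x\|^2}{2R_o}\le C(\varepsilon+\|s\|^2),$$
so $\|s\|\le C\varepsilon$. Adding $s$ increases $h$, and changes $v$ by much less than $a$. The computation in Lemma 2 therefore still gives $z\in B_w$, which proves the claim. Proposition 1(1), applied to the increasing sets $E+\mathbb R^d_+$, gives the bound $Ce^{-cn\varepsilon^{(d+1)/2}}$.

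**Lower bounds.** For an extremal point, take independent observations and $\varepsilon=n^{-2/(d+1)}$. By (6) the cap has volume $O(1/n)$, and (5) concludes.

The other two cases use the following construction. Suppose that $B_-,T_1,\dots,T_{2m},B_+$ are disjoint subsets of $S$ whose uniform laws $\mu_\bot,\mu_1,\dots,\mu_{2m},\mu_\top$ increase for $\preceq$. Assume that $B_\pm$ are fixed balls of equal volume, that $|T_j|=V$ for all $j$, and that $m\le\sqrt n$. Take $Y=Y^\emptyset$ from Proposition 2 with $K=u=1$, and set
$$\omega=V/(\pi|S|)\asymp V\sqrt n.$$
If $\omega\le|B_\pm|/|S|$, the measure $\omega\,\mathbb E\mu_{Y_0}$ has density exactly $1/|S|$ on each $T_j$, and at most $1/|S|$ on $B_\pm$. Hence
$$\mathrm{Unif}(S)=\omega\,\mathbb E\mu_{Y_0}+(1-\omega)\mu_*,$$
where $\mu_*$ is a probability measure giving no mass to the $T_j$. Drawing $X_t$ from $\omega\mu_{Y_t}+(1-\omega)\mu_*$ defines a sequence in $\mathcal N(S)$, by (N2). On $\Gamma_i$, which has probability at least $e^{-C_0}$, the sample misses all the sets $T_{2j}$ of gate $i$. By (5), it remains to cover a cap with the sets of one gate while keeping $V\le cn^{-1/2}$.

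*Covered points.* Take $m=1$, $T_2=\operatorname{Cap}(x,\varepsilon)$ and $T_1=T_2-C'\varepsilon\eta_x$. For $C'$ large, (6) shows that $T_1\subset S\setminus T_2$. Take $B_-$ around $x-r\eta_x$, with $r$ small and fixed. Take $B_+$ around an interior point of $S$ strictly above $x$. Since $V\lesssim\varepsilon^{(d+1)/2}$, we may choose $\varepsilon=cn^{-1/(d+1)}$.

*Lateral points.* There is a unit tangent vector $e$ at $x$ whose smallest coordinate $e_*$ is positive. For small fixed $r$, the points $x\pm re-\frac12re_*\eta_x$ are interior to $S$, and lie strictly above and below $x$. Take $B_\pm$ around them. We work in a neighbourhood of $x$ that lies strictly between $B_-$ and $B_+$, and in which $S=\{h\le H(v)\}$ with $\|\nabla H\|\le e_*/2$.

Let $\tau=4\varepsilon/e_*$. In the tangent plane, take a cube centred at $x$ with one edge along $e$. Choose its side to be a multiple of $2\tau$ of order $C'\sqrt\varepsilon$, with $C'$ large. Cut it into consecutive slabs $Q_1,\dots,Q_m$ of length $2\tau$, and set
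$$T_{2j}=\{v\in Q_j,\ 0\le H(v)-h<2\varepsilon\},\qquad T_{2j-1}=\{v\in Q_j-\tau e,\ 2\varepsilon\le H(v)-h<4\varepsilon\}.$$
Each set is sent onto the next by a volume-preserving map with displacement
$$\tau e+\big(\pm2\varepsilon+H(v+\tau e)-H(v)\big)\eta_x.$$
Every coordinate of this vector is at least $\tau e_*-2\varepsilon-\tau e_*/2=0$, so the uniform laws increase. By (6), the $T_{2j}$ cover $\operatorname{Cap}(x,\varepsilon)$. We put them all in one gate. Here $V\asymp\varepsilon^{(d+2)/2}$ and $m\asymp\varepsilon^{-1/2}$, so we may choose $\varepsilon=cn^{-1/(d+2)}$. ∎

### 5.7. Proof of Theorem 4

Fix a lateral point. For each $l\ge l_0$, perform the last construction with $n=2^l$ and $\varepsilon=\varepsilon^{(l)}=(l^42^l)^{-1/(d+2)}$, now using a row of $l$ adjacent cubes along $e$, with one gate per cube. Each gate covers the cap at the boundary point over the centre of its cube.

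The rows have lengths $O(l\sqrt{\varepsilon^{(l)}})$, and the weights are $\omega_l\asymp l^{-2}$. Both series converge. For $l_0$ large, the constructions can thus be placed disjointly in the chosen neighbourhood, with $\sum_l\omega_l\le|B_\pm|/|S|$. Take the corresponding sequences $Y^{(l)}$ independent. As before,
$$\mathrm{Unif}(S)=\sum_l\omega_l\,\mathbb E\mu^{(l)}_{Y_0^{(l)}}+\Big(1-\sum_l\omega_l\Big)\mu_*,$$
where $\mu_*$ gives no mass to any of the sets $T_j^{(l)}$.

Let $(J_t)$ be i.i.d. and independent of the $Y^{(l)}$, with $J_t=l$ with probability $\omega_l$ and $J_t=*$ otherwise. Draw $X_t$ from $\mu^{(l)}_{Y_t^{(l)}}$ if $J_t=l$, and from $\mu_*$ if $J_t=*$. Given $J$, this sequence is NA by (N1) and (N2). For disjoint $A$ and $B$, the conditional expectations of $\varphi(X_A)$ and $\psi(X_B)$ are functions of $J_A$ and $J_B$, hence independent. Thus $(X_t)\in\mathcal N(S)$.

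The probability that none of the $l$ events $\Gamma_i$ of row $l$ occurs is at most $(1-e^{-C_0})^l$, which is summable. By the Borel–Cantelli lemma and (5), almost surely for large $l$ we have $d_H(\widehat S_n,S)\ge\varepsilon^{(l)}$ for all $n\le2^l$. Taking $l=\lceil\log_2n\rceil$ completes the proof. ∎

## 6. Conclusion and perspectives

Negative association alone guarantees polynomial rates for regular supports, and the $R$-convex hull remains minimax optimal. The loss with respect to independence is nevertheless polynomial, and it depends on the position of the boundary relative to the coordinate axes.

Several questions remain. Theorem 3 leaves out borderline points, such as those whose normal is nonnegative with a zero coordinate. There is a logarithmic gap between Theorems 1 and 4 for a fixed sequence. Finally, we have not determined the optimal rates for estimating the volume and the perimeter of $S$ as real parameters.

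## Appendix A. Proof of Lemma 1

We enforce the capacity constraint by a thinning of Matérn type [14]. The positive correlations that this creates are then absorbed by a negatively correlated Gaussian sequence.

*Construction.* Let $M\in[200\ell,201\ell]$ be a multiple of $K$, and let the *slots* $\sigma_t$ be i.i.d. uniform on $\{1,\dots,M\}$. If $\sigma_t\in\{\sigma_{t-\ell},\dots,\sigma_{t-1}\}$, set $W_t=\bot$. Otherwise let $W_t\in\{1,\dots,K\}$ be the residue of $\sigma_t$ modulo $K$.

Independently, let $(Z_t)$ be centred Gaussian with unit variances, covariance $-1/(4\ell)$ at lags $1,\dots,\ell$, and covariance zero beyond. Put $a(z)=\frac14(1+e^{-z})^{-1}$ and $b=a'/2$. Then $|b'|\le b$ and $a+b\le1/2$. Given $(\sigma,Z)$, choose independently
$$L_t=\begin{cases}\top&\text{with probability }a(Z_t),\\ W_t&\text{with probability }b(Z_t),\\ \bot&\text{otherwise.}\end{cases}$$
This sequence is stationary. Among $\ell+1$ consecutive times, those with label $k$ have distinct slots, so there are at most $M/K$ of them. Also $p=(1-1/M)^\ell\,\mathbb Eb(Z_0)\ge\frac12\mathbb Eb(Z_0)$. It remains to prove negative association.

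*Influences.* Let $\varphi(L_A)$ and $\psi(L_B)$ be increasing functions, with $A\cap B=\emptyset$. Let $F$ and $G$ be their conditional expectations given $(\sigma,Z)$. For $s\in A$, define
$$F_s=b(Z_s)\,\mathbb E\big[\varphi(L_A)|_{L_s=\top}-\varphi(L_A)|_{L_s=\bot}\ \big|\ \sigma,Z\big]\ge0,$$
and set $F_s=0$ for $s\notin A$. Define $G_t$ likewise. These are functions of $(W,Z)$, and $F_s$ does not depend on $W_s$. Three properties follow from the definition of $L$:

- $\partial F/\partial Z_s\ge F_s$, because $a'-|b'|\ge b$.
- Changing $W_s$ changes $F$ by at most $F_s$.
- Replacing one $W_r$ by $\bot$ multiplies $F_s$ by at most $2$, because $L_r=\bot$ already has conditional probability at least $1/2$.

Let $\sigma^{r,x}$ be $\sigma$ with $\sigma_r$ replaced by $x$. We also allow $x=0$, meaning that $W_r=\bot$ and that time $r$ occupies no slot. Put $I_r=\{r+1,\dots,r+\ell\}$.

Passing from $\sigma^{r,0}$ to $\sigma^{r,x}$ may change $W_r$. It changes at most one other value, namely $W_s$ for the first $s\in I_r$ with $\sigma_s=x$, which becomes $\bot$. Suppressing the argument $Z$, we deduce that
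$$|F(\sigma^{r,x})-F(\sigma^{r,0})|\le2F_r(\sigma^{r,0})+\sum_{s\in I_r}\mathbf 1_{\{\sigma_s=x\}}F_s(\sigma^{r,0}), \tag{A.1}$$
$$F_s(\sigma)\le2F_s(\sigma^{r,0})\quad\text{if }r=s\text{ or }r\notin A, \tag{A.2}$$
$$F_s(\sigma^{r,0})\le2F_s(\sigma)\quad\text{if }\sigma_r\notin\{\sigma_t:t\in I_r\}. \tag{A.3}$$
The same bounds hold for $G$, with $B$ in place of $A$.

*Interpolation.* For $\lambda\in[0,1]$, let $\sigma'_r$ equal $\sigma_r$ with probability $\lambda$ and be resampled otherwise, independently over $r$. Let $Z'$ be as in (2). From now on $F$ and $F_s$ are evaluated at $(\sigma,Z)$, and $G$ and $G_t$ at $(\sigma',Z')$. With $\Theta(\lambda)=\mathbb E[FG]$, we have
$$\operatorname{cov}(\varphi(L_A),\psi(L_B))=\Theta(1)-\Theta(0).$$
Only finitely many variables are involved. Formula (2) and differentiation of the laws of the pairs $(\sigma_r,\sigma'_r)$ give
$$\Theta'(\lambda)=\sum_{s\in A,\,t\in B}\operatorname{cov}(Z_s,Z_t)\,\mathbb E[\partial_sF\,\partial_tG]+\sum_r\mathbb E\operatorname{cov}_x\big(F(\sigma^{r,x}),G(\sigma'^{\,r,x})\big), \tag{A.4}$$
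where $\operatorname{cov}_x$ is taken over a uniform $x\in\{1,\dots,M\}$. Put $T=\sum_{|s-t|\le\ell}\mathbb E[F_sG_t]$. The first sum in (A.4) is at most $-T/(4\ell)$.

Fix $r$, and write $\bar F_s=F_s(\sigma^{r,0})$ and $\bar G_t=G_t(\sigma'^{\,r,0})$. Note that $\bar F_r\bar G_r=0$. By (A.1) and the inequality $\operatorname{cov}(\xi,\xi')\le\mathbb E|\xi\xi'|+\mathbb E|\xi|\,\mathbb E|\xi'|$, the $r$-th covariance in (A.4) is at most
$$\frac4M\sum_{s\in I_r}\big(\bar F_r\bar G_s+\bar F_s\bar G_r\big)+\sum_{s,t\in I_r}\Big(\frac{\mathbf 1_{\{\sigma_s=\sigma'_t\}}}M+\frac1{M^2}\Big)\bar F_s\bar G_t. \tag{A.5}$$

Given all variables except $(\sigma_r,\sigma_r')$, the condition in (A.3) holds for both $\sigma$ and $\sigma'$ with probability at least $1-2\ell/M\ge1/2$. Hence, for any $\chi\ge0$ that does not depend on $(\sigma_r,\sigma'_r)$,
$$\mathbb E[\chi\bar F_s\bar G_t]\le8\,\mathbb E[\chi F_sG_t]. \tag{A.6}$$
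For $s\in A$ and $t\in B$, apply (A.2) with $r=s$ to both factors, integrate over $\sigma_s$, and then use (A.6) with $r=s$. This gives
$$\mathbb E[\mathbf 1_{\{\sigma_s=\sigma_t'\}}F_sG_t]\le\frac4M\,\mathbb E[F_s(\sigma^{s,0})G_t(\sigma'^{\,s,0})]\le\frac{32}M\,\mathbb E[F_sG_t].$$

A pair $(s,t)$ lies in at most $\ell$ of the windows $I_r$, and in none unless $|s-t|<\ell$. Taking expectations in (A.5) and summing over $r$, we obtain
$$\Theta'(\lambda)\le\Big(-\frac1{4\ell}+\frac{32}M+\frac{264\,\ell}{M^2}\Big)T\le0,$$
since $M\ge200\ell$. Hence $(L_t)$ is NA. ∎
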